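\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{A Short Proof of the Limit Theorem for a Studentized Truncated Mean of Extremely Heavy-Tailed Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tang and Han on the limit laws of a Studentized truncated mean. It rests on polynomial approximation and one inequality for products. The converse follows because the mean of the limit law is strictly monotone in the truncation parameter. For tail index $\alpha<1$ the whole theorem is proved under its original hypotheses. For $\alpha\geq1$ the same is true in the normal and critical regimes. In the remaining regime we show that the original statement is false, and prove it under an added tail condition that holds for i.i.d.\ regularly varying observations.
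\end{abstract}

\section{Introduction}

Insurance losses, file sizes and asset returns are often modelled by laws with infinite variance or infinite mean. One way to test a hypothesis about such data is to replace the observations above a level $b_n$ by zero and then apply Student's statistic. Its limit law depends on $h_n$, the expected number of observations above $b_n$.

Without truncation, the limit laws of self-normalized heavy-tailed sums go back to Logan, Mallows, Rice and Shepp \cite{LMRS}. Hahn, Kuelbs and Weiner \cite{HKW} studied self-normalized censored sums. Chakrabarty and Samorodnitsky \cite{CS} described the regimes $h_n\to\infty$, $h_n\to h$ and $h_n\to0$ for deterministically normalized sums in a related i.i.d.\ model. Mason \cite{M} treated the joint limits of sums and sums of squares in infinitesimal arrays. Recently Li, Liu, Shao, Shi and Xu \cite{Li} extended this approach to characterize the self-normalized central limit theorem for independent arrays.

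The closest work is that of Tang and Han \cite{TH}. Under conditions on truncated moments, their Theorem 1 gives the limit of the Studentized truncated mean in each regime, and their Theorem 2 gives the converse. They expand a joint characteristic function in a double power series. When $h_n\to0$, they evaluate this expansion, obtained for fixed arguments, at arguments tending to infinity. That step is not justified, and for $\alpha\geq1$ its conclusion can fail.

This raises two questions: which parts of the theorem hold, and how little is needed to prove them? The truncated observations, divided by $b_n$, lie in $[0,1]$, where moments control all continuous functions. From this we get the normal limit, the critical limit and the limit $-\infty$ in a few lines each. We use neither the series of \cite{TH} nor the general array theorems of \cite{M,Li}. The main outside tools are the Weierstrass theorem, Lindeberg's theorem, the continuity theorems for transforms and the exponential formula for Poisson processes.

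The individual devices are classical. Comparing $\prod(1+w_k)$ with $\prod e^{w_k}$ is the method of accompanying laws \cite[Chapter XVII]{F}. Mixed Fourier--Laplace transforms of a sum and a sum of squares appear in \cite{LMRS,MMW}, which also study moments of the stable ratio. Expected ratios are computed by integrating a Laplace transform in \cite{FJT}. I have not found the monotonicity in Theorem 2 or the counterexamples of Section 4 in earlier work.

Section 2 sets out the statistics and the conditions. Section 3 states the limit theorems, numbered as in \cite{TH}. Section 4 shows why a correction is needed, and Section 5 concludes. The proofs are in the Appendix.

\section{The test statistics and the tail conditions}

Let $X_1,X_2,\dots$ be independent and nonnegative, with tails $\bar F_k(x)=\Pp(X_k>x)$, and let $b_n\to\infty$. Unmarked sums, products and maxima run over $1\leq k\leq n$. Put
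\[
X_k(b_n)=X_kI(X_k\leq b_n),\quad Y_k=\frac{X_k(b_n)}{b_n},\quad p_k=\bar F_k(b_n),\quad D_n(x)=\sum\bar F_k(x),
\]
and $h_n=D_n(b_n)=\sum p_k$. For any row $Z_1,\dots,Z_n$ of integrable variables, write
\begin{gather*}
S=\sum Z_k,\qquad U=S-\E S,\qquad Q=\sum Z_k^2,\qquad \delta=\sum(\E Z_k)^2,\\
V=\sum\Big(Z_k-\frac{\E S}{n}\Big)^2,\qquad B=\Big[\sum\Big(Z_k-\frac Sn\Big)^2\Big]^{1/2}.
\end{gather*}
We have $B\leq\sqrt Q$. Since $(\E S)^2\leq n\delta$, the triangle inequality in $\mathbb R^n$ gives
\begin{equation}\label{tri}
|\sqrt V-\sqrt Q|\leq\sqrt\delta,\qquad |B-\sqrt Q|\leq |U|/\sqrt n+\sqrt\delta.
\end{equation}
Under the null hypothesis, the statistics of \cite{TH} are those of the row $Z_k=Y_k$:
\[
\xi_n=U,\qquad \eta_n=V,\qquad T_n=U/B,\qquad T_n^o=U/\sqrt{\Var U}.
\]
Rescaling the row does not change $T_n$. We set $x/0=\pm\infty$ according to the sign of $x$, and $0/0=0$. The symbol $\Rightarrow$ denotes convergence in distribution, on $[-\infty,\infty]$ in the case of $T_n$.

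Let $\alpha_k\to\alpha$. Either $\alpha$ and all $\alpha_k$ lie in $(0,1)$, and we put $q=1$, or they all lie in $[1,2)$, and we put $q=2$. In both cases $\beta:=\sup_k\alpha_k<q$. We assume:
\begin{itemize}
\item[(I)] $\max p_k\to0$.
\item[(II)] $p_k>0$, and for each integer $r\geq q$, uniformly in $k\leq n$,
\[
\E Y_k^r=(1+o(1))\frac{\alpha_k}{r-\alpha_k}\,p_k.
\]
\end{itemize}
These are conditions (I), (II) and (II)$'$ of \cite{TH}, where the uniformity is implicit and is used whenever the moments are summed over $k$. Their consequences are collected in one lemma.

\head{Lemma 1.} \textit{Assume (I) and (II). If $f(y)=y^qg(y)$ with $g$ continuous on $[0,1]$, then
\begin{equation}\label{test}
\sum\E f(Y_k)=\sum p_k\int_0^1f(y)\,\alpha_ky^{-1-\alpha_k}\,dy+o(h_n).
\end{equation}
Moreover, for $r\in\{q,2\}$ and fixed $0<\eps<1$,
\begin{equation}\label{mom}
\sum\E Y_k^r\asymp h_n,\quad \sum\E(Y_k\wedge\eps)^r\leq(C\eps^{r-\beta}+o(1))h_n,\quad \sum(\E Y_k)^2=o(h_n),
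\end{equation}
where $C$ does not depend on $\eps$.}
\medskip

When $h_n\to0$, the sample lies far below $b_n$, at a scale that (II) does not describe. For $\alpha<1$ this does no harm. For $\alpha\geq1$ we need a condition at the scale of the sample. It does not involve $b_n$.
\begin{itemize}
\item[(III)] There are $c_n>0$ such that, for every $x>0$,
\[
\max\bar F_k(c_nx)\to0,\qquad D_n(c_nx)\to x^{-\alpha}.
\]
For all large $n$, the function $x\mapsto D_n(c_nx)$ is bounded by a fixed nonincreasing $G$ with $\int_0^1xG(x)\,dx<\infty$ and, if $\alpha>1$, $\int_1^\infty G(x)\,dx<\infty$.
\end{itemize}

The next lemma serves only to show when (III) is available.

\head{Lemma 2.} \textit{Let $1\leq\alpha<2$, and if $\alpha>1$ let every $\alpha_k>1$. Suppose that $\inf_k\bar F_k(x)>0$ for all $x$, and that $\sup_k\bar F_k(x)\to0$ as $x\to\infty$. Then (III) holds if either of the following holds as $x\to\infty$, uniformly in $k$:\\
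(a) $\E[X_k^2I(X_k\leq x)]\sim\frac{\alpha_k}{2-\alpha_k}x^2\bar F_k(x)$;\\
(b) $\bar F_k(x)\sim\gamma_kx^{-\alpha_k}L(x)$, where $\gamma_k>0$ and $L$ is slowly varying.}
\medskip

Case (a) is (II) with $r=2$, imposed at all levels. Case (b) covers the regularly varying families in \cite[Corollary 1]{TH}, provided no $\alpha_k$ equals $1$ when $\alpha>1$.

\section{Limit laws of the test statistics}

\subsection{Limit laws of $T_n$}

For $0<h<\infty$ let $\nu_h(dy)=h\alpha y^{-1-\alpha}dy$ on $(0,1]$. For $\alpha>1$ also let $\nu_0(dy)=\alpha y^{-1-\alpha}dy$ on $(0,\infty)$. Each of these measures integrates $y\wedge y^2$. With $N$ a Poisson random measure of intensity $\nu_h$, put
\[
\xi^{(h)}=\int y\,(N-\nu_h)(dy),\qquad \eta^{(h)}=\int y^2N(dy),\qquad R_h=\frac{\xi^{(h)}}{\sqrt{\eta^{(h)}}}.
\]
Since $\nu_h$ has infinite mass, $\eta^{(h)}>0$ almost surely. The exponential formula \cite[Section 19]{S} states that, for real $s$ and $\operatorname{Re}\lambda\geq0$,
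\begin{equation}\label{exp}
\E e^{is\xi^{(h)}-\lambda\eta^{(h)}}=\exp\int f_{s,\lambda}\,d\nu_h,\qquad f_{s,\lambda}(y)=e^{isy-\lambda y^2}-1-isy.
\end{equation}
For $0<h<\infty$, the substitutions $x=|t|y$ and $x=|t|y^2$ give
\begin{align*}
\E e^{it\xi^{(h)}}&=\exp\Big\{h\alpha|t|^\alpha\int_0^{|t|}\frac{i\sgn(t)(\sin x-x)-(1-\cos x)}{x^{1+\alpha}}\,dx\Big\},\\
\E e^{it\eta^{(h)}}&=\exp\Big\{\frac{h\alpha}2|t|^{\alpha/2}\int_0^{|t|}\frac{i\sgn(t)\sin x-(1-\cos x)}{x^{1+\alpha/2}}\,dx\Big\}.
\end{align*}
These are formulas (7) and (8) of \cite{TH}. The variables $\xi^{(0)}$ and $\eta^{(0)}$ are the stable variables denoted there by $S_{\alpha,-1}$ and $S_{\alpha/2,1}$. (In the usual sign convention both have skewness $+1$.) We complete the family by letting $R_\infty$ be standard normal, and $R_0=-\infty$ when $\alpha\leq1$.

The following lemma is a special case of known array theorems; see \cite{M} and \cite[Lemma 3.2]{Li}. Nonnegativity allows a short direct proof.

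\head{Lemma 3.} \textit{For each $n$ let $Z_1,\dots,Z_n$ be independent and nonnegative. Suppose that $\delta\to0$ and that $\sum\E f_{s,\lambda}(Z_k)\to\int f_{s,\lambda}\,d\nu_h$ for all real $s$ and $\lambda\geq0$. Then $(U,V,B^2)\Rightarrow(\xi^{(h)},\eta^{(h)},\eta^{(h)})$ and $U/B\Rightarrow R_h$.}

\head{Theorem 1.} \textit{Assume (I) and (II).\\
(i) If $h_n\to\infty$, then $T_n\Rightarrow N(0,1)$.\\
(ii) If $h_n\to h\in(0,\infty)$, then $(\xi_n,\eta_n)\Rightarrow(\xi^{(h)},\eta^{(h)})$ and $T_n\Rightarrow R_h$.\\
(iii) Let $h_n\to0$. If $\alpha<1$, or if $\alpha=1$ and (III) holds, then $T_n\to-\infty$ in probability.\\
(iv) Let $h_n\to0$. If $1<\alpha<2$ and (III) holds, then
\[
\Big(\frac{b_n}{c_n}\xi_n,\ \frac{b_n^2}{c_n^2}\eta_n\Big)\Rightarrow(\xi^{(0)},\eta^{(0)})\qquad\text{and}\qquad T_n\Rightarrow R_0.
\]}

\head{Remark 1.} This differs from \cite[Theorem 1]{TH} in two ways. Condition (III) is added when $\alpha\geq1$ and $h_n\to0$, and $b_n/c_n$ replaces $h_n^{-1/\alpha}$ in (iv). Section 4 shows that the statement is false if either change is omitted.
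\medskip

For the converse we must tell the laws $R_h$ apart, including those with two different finite values of $h$. Their means suffice.

\head{Theorem 2.} \textit{The map $h\mapsto\E R_h$ is strictly increasing on $[0,\infty]$. Consequently, under (I) and (II):\\
(i) If $\alpha<1$, or $\liminf h_n>0$, or (III) holds, then for every $h\in[0,\infty]$,
\[
T_n\Rightarrow R_h\quad\text{if and only if}\quad h_n\to h.
\]
(ii) With no further assumption, $T_n\Rightarrow R_0$ implies $h_n\to0$.}

\subsection{Limit laws of $T_n^o$}

The statistic with known variance needs no added condition. Let $\sigma^2=\alpha/(2-\alpha)$ and $T_{\alpha,h}=\xi^{(h)}/(\sigma\sqrt h)$ for $0<h<\infty$. Let $T_{\alpha,0}=0$, and let $T_{\alpha,\infty}$ be standard normal.

\head{Theorem 3.} \textit{Assume (I) and (II), and let $h\in[0,\infty]$. Then $T_n^o\Rightarrow T_{\alpha,h}$ if and only if $h_n\to h$.}

\head{Remark 2.} The characteristic function of $T_{\alpha,h}$ is that of $\xi^{(h)}$ at $t/(\sigma\sqrt h)$. This gives formula (11) of \cite{TH}, whose leading factor $h$ should read $h^{1-\alpha/2}$.

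\section{The role of condition (III)}

For $\alpha\geq1$, conditions (I), (II) and $h_n\to0$ are compatible with every limit law from the other two regimes.

\head{Theorem 4.} \textit{Let $1\leq\alpha<2$ and $0<h\leq\infty$. There are $X_k$ and $b_n$ satisfying the hypotheses of \cite[Theorem 1]{TH}, with $\alpha_k=\alpha$, such that $h_n\to0$ but $T_n\Rightarrow R_h$.}
\medskip

Since the $R_h$ have distinct laws, this refutes part (iii) for $\alpha=1$ and part (iv) of \cite[Theorem 1]{TH}. It also refutes the necessity in parts (i) and (ii) of \cite[Theorem 2]{TH} for $\alpha\geq1$.

\head{Remark 3.} For i.i.d.\ observations with $1<\alpha<2$ and $h_n\to0$, condition (III) is necessary for the joint convergence in (iv), whatever the normalization. Indeed, the truncated and full sums agree with probability at least $1-h_n$, so $X_1$ must lie in the domain of attraction of an $\alpha$-stable law. This forces $\bar F_1(x)=x^{-\alpha}L(x)$ with $L$ slowly varying \cite[Section XVII.5]{F}, and Lemma 2 applies. In this case
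\[
\frac{b_n/c_n}{h_n^{-1/\alpha}}\sim\Big(\frac{L(b_n)}{L(c_n)}\Big)^{1/\alpha}.
\]
So the normalization of \cite{TH} is correct exactly when $L(b_n)\sim L(c_n)$. This holds for Pareto laws, and fails for $L=\log$ and $b_n=e^n$.

\head{Remark 4.} The restriction $\alpha_k>1$ in Lemma 2 cannot be dropped. For $x\geq1$ take $\bar F_1(x)=1/x$ and $\bar F_k(x)=x^{-\alpha}$, $k\geq2$, where $1<\alpha<2$. Let $b_n=e^n$. Then (I) and (II) hold and $h_n\to0$. Apply Theorem 1(iv) to $X_2,X_3,\dots$ and note that $\E X_1(b_n)=n$. The row $X_k(b_n)$ then has $U=-n+O_{\Pp}(n^{1/\alpha})$ and $B=O_{\Pp}(n^{1/\alpha})$, so $T_n\to-\infty$ in probability.

\section{Conclusion}

Each implication in Theorems 1 and 2 of \cite{TH} has been either proved under the original hypotheses, or refuted and replaced by a corrected statement. The moment conditions determine the limit of $T_n^o$ in every regime. They determine the limit of $T_n$ except when $\alpha\geq1$ and $h_n\to0$, where the tails must also be controlled at the scale of the sample.

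\section*{APPENDIX: Proofs of the lemmas and theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\head{Proof of Lemma 1.} The first relation in (\ref{mom}) follows from (II), because $0<\inf_k\alpha_k\leq\beta<q$. For polynomial $g$, (\ref{test}) also follows from (II), since $\int_0^1y^r\alpha_ky^{-1-\alpha_k}dy=\alpha_k/(r-\alpha_k)$. Changing $g$ by at most $\theta$ in the supremum norm changes each sum in (\ref{test}) by $O(\theta h_n)$. The Weierstrass theorem therefore gives (\ref{test}) for all continuous $g$.

The second relation in (\ref{mom}) is the case $f(y)=(y\wedge\eps)^r$, because
\[
\int_0^\infty(y\wedge\eps)^r\alpha_ky^{-1-\alpha_k}dy=\frac{r\,\eps^{r-\alpha_k}}{r-\alpha_k}\leq\frac{r\,\eps^{r-\beta}}{r-\beta}.
\]
Finally, $y\leq y\wedge\eps+y^2/\eps$, and $\max\E Y_k^2\to0$ by (I) and (II). Hence
\[
\sum(\E Y_k)^2\leq2\sum\E(Y_k\wedge\eps)^2+2\eps^{-2}\sum(\E Y_k^2)^2\leq(2C\eps^{2-\beta}+o(1))h_n.
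\]
Let $\eps\downarrow0$. \hfill$\square$

\head{Proof of Lemma 2.} For each $\theta>0$ there is $x_0$ such that, for all $k$,
\begin{equation}\label{potter}
\Big|\log\frac{\bar F_k(tx)}{x^{-\alpha_k}\bar F_k(t)}\Big|\leq\theta(1+|\log x|)\qquad(t\geq x_0,\ tx\geq x_0).
\end{equation}
In case (b) this follows from Potter's bound \cite[Theorem 1.5.6]{BGT}, which is the same inequality for $|\log(L(tx)/L(t))|$. In case (a) we use Karamata's argument. The function $K_k(x)=\E(X_k\wedge x)^2=\int_0^x2t\bar F_k(t)\,dt$ satisfies $K_k(x)\sim2x^2\bar F_k(x)/(2-\alpha_k)$. Thus $(\log K_k)'(x)=(2-\alpha_k+o(1))/x$ almost everywhere, uniformly in $k$. Integrating from $t$ to $tx$ gives (\ref{potter}).

Let $c_n=\inf\{t\geq0:D_n(t)\leq1\}$. Then $c_n\to\infty$, since $D_n(t)\to\infty$ for each $t$. Hence $\max\bar F_k(c_nx)\to0$. For fixed $x$, (\ref{potter}) and $\alpha_k\to\alpha$ give
\[
D_n(c_nx)=(1+o(1))\sum x^{-\alpha_k}\bar F_k(c_n)=x^{-\alpha}D_n(c_n)+o(1).
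\]
As $D_n(c_n)\leq1<D_n(c_nx)$ for every $x<1$, we get $D_n(c_n)\to1$. So $D_n(c_nx)\to x^{-\alpha}$.

Put $a=\inf_k\alpha_k$. Fix $\theta$ with $\beta+\theta<2$ and, if $\alpha>1$, with $a-\theta>1$. For large $n$, (\ref{potter}) bounds $D_n(c_nx)$ by $e^\theta x^{-a+\theta}$ when $x\geq1$, and by $e^\theta x^{-\beta-\theta}$ when $x_0/c_n\leq x\leq1$. Up to a constant, the second bound extends to $x<x_0/c_n$, since $D_n\leq n\leq D_n(x_0)/\inf_k\bar F_k(x_0)$. These bounds provide $G$. \hfill$\square$

\head{Proof of Lemma 3.} Let $w_k=\E e^{isZ_k-\lambda Z_k^2}-1$. The function $e^{isz-\lambda z^2}$ is Lipschitz and $Z_k\geq0$, so $|w_k|\leq C\,\E Z_k$. Also $|1+w_k|\leq1$. Hence $\operatorname{Re}w_k\leq0$, which gives $|e^{w_k}|\leq1$ and $|e^{w_k}-1-w_k|\leq|w_k|^2$. Therefore
\[
\Big|\E e^{isU-\lambda Q}-\exp\sum\E f_{s,\lambda}(Z_k)\Big|=\Big|\prod(1+w_k)-\prod e^{w_k}\Big|\leq\sum|w_k|^2\leq C^2\delta\to0.
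\]
So $\E e^{isU-\lambda Q}$ tends to (\ref{exp}). The continuity theorems, applied with $\lambda=0$ and with $s=0$, show that $U$ and $Q$ are tight. The transform determines the joint law, so $(U,Q)\Rightarrow(\xi^{(h)},\eta^{(h)})$. Now use (\ref{tri}) and $\eta^{(h)}>0$. \hfill$\square$

\head{Proof of Theorem 1.} We begin with the row $Z_k=Y_k$, for which $\E Q\asymp h_n$ and $\delta=o(h_n)$ by (\ref{mom}).

\smallskip
(i) The summands of $U$ are bounded by $1$, and $\Var U=\E Q-\delta\sim\E Q\to\infty$. Lindeberg's theorem gives $U/\sqrt{\E Q}\Rightarrow N(0,1)$. Since $\Var Q\leq\sum\E Y_k^4\leq\E Q$, we have $Q/\E Q\to1$ in probability. By (\ref{tri}), $B/\sqrt{\E Q}\to1$ in probability, and (i) follows.

\smallskip
(ii) Here $\delta\to0$. The function $f_{s,\lambda}(y)/y^2$ extends continuously to $[0,1]$, so (\ref{test}) applies to $f_{s,\lambda}$. The integrals in (\ref{test}) tend to $\int f_{s,\lambda}\,d\nu_1$ as $k\to\infty$. Their weights satisfy $\sum p_k\to h$ and $\max p_k\to0$. Thus $\sum\E f_{s,\lambda}(Y_k)\to\int f_{s,\lambda}\,d\nu_h$, and Lemma 3 gives (ii).

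\smallskip
(iii), $\alpha<1$. Use (\ref{mom}) with $r=1$. We have $\E S\asymp h_n\to0$, so $\Pp(\max Y_k>\eps)\to0$. Outside this event $S=\sum(Y_k\wedge\eps)$. For $0<\theta<1$, Markov's inequality gives
\[
\limsup\Pp(S>\theta\,\E S)\leq C'\eps^{1-\beta}/\theta.
\]
Since $\eps$ is arbitrary, $S\leq\theta\,\E S$ with probability tending to $1$. On that event $U\leq-(1-\theta)\E S$ and $B\leq\sqrt Q\leq S\leq\theta\,\E S$, so $T_n\leq1-1/\theta$. Let $\theta\downarrow0$.

\smallskip
In the two remaining cases take $Z_k=X_k(b_n)/c_n$. By (III) and $h_n\to0$,
\[
H_n(x):=\sum\Pp(Z_k>x)=(D_n(c_nx)-h_n)^+\to x^{-\alpha},\qquad H_n\leq G.
\]
We use the identity $\sum\E f(Z_k)=\int_0^\infty f'(x)H_n(x)\,dx$, valid for locally Lipschitz $f$ with $f(0)=0$.

\smallskip
(iii), $\alpha=1$. Fix $M>0$. Outside an event of probability at most $H_n(M)$, all $Z_k\leq M$, and then
\[
U=\sum\big(Z_k\wedge M-\E(Z_k\wedge M)\big)-\int_M^\infty H_n(x)\,dx,\qquad B^2\leq\sum(Z_k\wedge M)^2.
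\]
Both sums are bounded in probability, because $\sum\E(Z_k\wedge M)^2\leq\int_0^M2xG(x)\,dx$. By Fatou's lemma $\int_M^\infty H_n(x)\,dx\to\infty$. Hence $\limsup\Pp(T_n>-K)\leq1/M$ for every $K$. Let $M\to\infty$.

\smallskip
(iv) Since $|f_{s,\lambda}'(x)|\leq C(x\wedge1)$, dominated convergence gives
\[
\sum\E f_{s,\lambda}(Z_k)\to\int_0^\infty f_{s,\lambda}'(x)\,\nu_0(x,\infty)\,dx=\int f_{s,\lambda}\,d\nu_0.
\]
Writing $Z_k=Z_k\wedge\eps+(Z_k-\eps)^+$, we also get
\[
\delta\leq4\int_0^\eps xG(x)\,dx+2\int_\eps^\infty G(x)\,dx\int_\eps^\infty\max\Pp(Z_k>x)\,dx.
\]
The last integral tends to $0$ by (III) and dominated convergence. Letting $\eps\downarrow0$ shows that $\delta\to0$, and Lemma 3 gives (iv). \hfill$\square$

\head{Proof of Theorem 2.} Let $0<h<\infty$, or let $h=0$ and $\alpha>1$. Write $(\xi,\eta)=(\xi^{(h)},\eta^{(h)})$ and
\[
\Psi_h(u)=\int(1-e^{-u^2y^2})\,\nu_h(dy),\qquad A_h(u)=\int y(1-e^{-u^2y^2})\,\nu_h(dy).
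\]
Formula (\ref{exp}) and its derivative at $s=0$ give
\[
\E e^{-u^2\eta}=e^{-\Psi_h(u)},\qquad \E\,\xi e^{-u^2\eta}=-A_h(u)e^{-\Psi_h(u)}.
\]
Since $\eta^{-1/2}=\frac2{\sqrt\pi}\int_0^\infty e^{-u^2\eta}du$, we obtain
\begin{equation}\label{mean}
\E R_h=-\frac2{\sqrt\pi}\int_0^\infty A_h(u)e^{-\Psi_h(u)}\,du.
\end{equation}
To justify the interchange, note that $\xi$ has finite variance or is stable with index above $1$. So $\|\xi\|_p<\infty$ for some $p>1$, and H\"older's inequality gives $\E|\xi|e^{-u^2\eta}\leq\|\xi\|_p\,e^{-(1-1/p)\Psi_h(u)}$. This is integrable in $u$, because $\Psi_h(u)\geq cu^\alpha$ for $u\geq1$. In particular $\E|R_h|<\infty$.

For $0<h<\infty$, the substitution $z=uy$ shows that
\[
\frac{A_h(u)}{\Psi_h'(u)}=\rho(u):=\frac{\int_0^u(1-e^{-z^2})z^{-\alpha}\,dz}{\int_0^u2z^{1-\alpha}e^{-z^2}\,dz}.
\]
This is the average of $(e^{z^2}-1)/(2z)$ over $(0,u)$ with weight $2z^{1-\alpha}e^{-z^2}$. The averaged function is positive and strictly increasing, and hence so is $\rho$. Substituting $t=\Psi_h(u)=h\Psi_1(u)$ in (\ref{mean}) gives
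\[
\E R_h=-\frac2{\sqrt\pi}\int_0^\infty\rho\big(\Psi_1^{-1}(t/h)\big)e^{-t}\,dt.
\]
Thus $\E R_h$ is strictly increasing on $(0,\infty)$, and lies strictly between $-2\rho(\infty)/\sqrt\pi$ and $0=\E R_\infty$. If $\alpha>1$, the same substitution $z=uy$ gives $A_0/\Psi_0'\equiv\rho(\infty)$, so $\E R_0=-2\rho(\infty)/\sqrt\pi$. If $\alpha\leq1$, then $\E R_0=-\infty$. This proves the monotonicity, and the laws $R_h$ are therefore distinct.

Sufficiency in (i) is Theorem 1. Conversely, let $T_n\Rightarrow R_h$, and let $h'\in[0,\infty]$ be a limit point of $h_n$. The proof of Theorem 1 applies along subsequences, so $R_{h'}$ and $R_h$ have the same law. Hence $h'=h$. For (ii), the same argument excludes every limit point $h'>0$, using only parts (i) and (ii) of Theorem 1. \hfill$\square$

\head{Proof of Theorem 3.} Take $Z_k=Y_k$, so that $\Var U\sim\E Q\asymp h_n$. The case $h_n\to\infty$ is contained in the proof of Theorem 1(i). If $h_n\to h\in(0,\infty)$, then $\Var U\to h\sigma^2$ and Theorem 1(ii) applies.

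If $h_n\to0$, then $\Pp(\max Y_k>\eps)\leq\E Q/\eps^2\to0$. Outside this event
\[
U=\sum\big(Y_k\wedge\eps-\E(Y_k\wedge\eps)\big)-\sum\E(Y_k-\eps)^+.
\]
The first sum has variance at most $(C\eps^{2-\beta}+o(1))h_n$. The second is at most $\E Q/\eps=o(\sqrt{h_n})$. Since $\eps$ is arbitrary, $T_n^o\to0$ in probability.

For $0<h<\infty$ we have $\E T_{\alpha,h}^3=\alpha/((3-\alpha)\sigma^3\sqrt h)$. So these laws differ from one another, from $N(0,1)$ and from the point mass at $0$. Necessity follows by taking limit points of $h_n$ as above. \hfill$\square$

\head{Proof of Theorem 4.} Let $P_k$ and $J_k$, $k\geq1$, all be independent, with $\Pp(P_k>x)=x^{-\alpha}$ for $x\geq1$ and $J_k$ Bernoulli with mean $k^{-2}$. Let $a_k=(k/h)^{1/\alpha}$ if $h<\infty$, and $a_k=2$ if $h=\infty$. Define
\[
W_k=P_k\wedge a_k,\qquad X_k=J_kP_k+(1-J_k)W_k,\qquad b_n=n^{5/(2-\alpha)}.
\]
Since $a_k=O(k)$, for large $n$ and $k\leq n$ we have $p_k=k^{-2}b_n^{-\alpha}$. So $h_n\to0$ and (I) holds. For real $r\geq2$, uniformly in $k\leq n$,
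\[
\E X_k(b_n)^r=\frac\alpha{r-\alpha}k^{-2}b_n^{r-\alpha}+O(n^r),\qquad k^{-2}b_n^{r-\alpha}\geq n^{r+1}.
\]
Thus (II) holds for all real $r\geq2$, and these moments tend to infinity, as \cite{TH} also requires.

The row $W_1,\dots,W_n$ has $U/B\Rightarrow R_h$ and $B/\log n\to\infty$ in probability. For $h=\infty$ this follows from the central limit theorem and the law of large numbers. For $h<\infty$ put $Z_k=W_k/a_n$. Then
\[
\Pp(Z_k>x)=\min\{1,h/(nx^\alpha)\}\,I(k>nx^\alpha).
\]
The maximum over $k$ tends to $0$. The sum tends to $h(x^{-\alpha}-1)^+=\nu_h(x,\infty)$ and is at most $G(x)=hx^{-\alpha}I(x<1)$. The proof of Theorem 1(iv) therefore applies with $\nu_h$ in place of $\nu_0$. It gives $U/B\Rightarrow R_h$ and, for the row $W_k$, $B^2/a_n^2\Rightarrow\eta^{(h)}>0$.

By the Borel--Cantelli lemma only finitely many $J_k$ equal $1$. Hence $\sum|X_k(b_n)-W_k|$ is almost surely bounded in $n$. Moreover,
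\[
\sum|\E X_k(b_n)-\E W_k|\leq\sum k^{-2}\big(\E[P_kI(P_k\leq b_n)]+a_k\big)=O(\log n).
\]
Passing from the row $W_k$ to the row $X_k(b_n)$ thus changes $U$ by $O(\log n)$ and $B$ by $O(1)$, almost surely. It follows that $T_n\Rightarrow R_h$. \hfill$\square$

\end{document}
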